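# On Random Sampling of Diffused Sparse Graph Signals without a Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph signal generated by diffusing a $k$-sparse input can often be recovered from a few random vertices. Known guarantees grow with a condition number or an inverse eigenvalue of the diffusion. This paper shows that incoherence alone suffices. For every invertible $n\times n$ diffusion matrix with incoherence $\mu$, a polynomial-time decoder recovers the input exactly, with probability $1-e^{-\varepsilon}$, from $C\mu^2k(\log n+\varepsilon)$ uniform samples. This removes the sparse condition number from the bound of Lai, Chai and Xu. We prove a matching lower bound for all decoders when $\mu^2\le n^{0.99}$, and show that basis pursuit cannot attain the new rate. The result extends to approximate inverses and to variable-density sampling.

**Index Terms.** Graph signal processing, random sampling, compressed sensing, anisotropic measurements, sparse signal.

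## I. Introduction

Measuring a signal at every vertex of a large network is rarely possible, so sampling is a basic problem of graph signal processing. Random sampling is well understood for band-limited signals [2]. Signals that spread from a few unknown sources need a different theory. Lai, Chai and Xu [1] study this model, and their main theorem states that basis pursuit succeeds with probability $1-e^{-\varepsilon}-3/n$ when

$$m\ge C(1+\varepsilon)\,\mu^2k\,\kappa(\Gamma)\,(\log n+\log\mu).\tag{1}$$

Here $\mu$ bounds the entries of the diffusion matrix and of its dual, and $\kappa(\Gamma)$ is a sparse condition number.

The problem belongs to compressed sensing with anisotropic measurements. In the isotropic case, $O(\mu^2k\log n)$ samples suffice [3]. The anisotropic extensions of Kueng and Gross [4] and of Lee, Li, Jin and Ye [5] multiply this rate by a condition number. The uniform guarantees in [6], [7] need no dual incoherence, but they depend on a lower restricted eigenvalue and carry extra logarithms. Oblique pursuits [8] use the dual system in greedy decoders, and their analysis also depends on conditioning. For Gaussian designs, rescaling repairs the Lasso on certain ill-conditioned covariances [9].

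These works leave two questions:

- Does ill-conditioning make recovery harder once the incoherence is fixed?
- What is the best possible number of samples, and can an efficient decoder attain it?

We answer them as follows.

- **Recovery without a condition number.** A polynomial-time decoder needs only $C\mu^2k(\log n+\varepsilon)$ samples, under the hypotheses of [1]. An approximate dual can replace the exact one.
- **Optimality.** No decoder improves this rate in general. Basis pursuit may need order $\mu^4k^2$ samples, and it can fail even under (1). The change of decoder is therefore necessary.
- **Networks and sampling design.** We derive bounds for two binary diffusion models and for variable-density sampling.

As in [1], the measurements are noiseless and the guarantee holds for each fixed input.

**Notations.** All matrices are real. The vector $v_U$ agrees with $v$ on $U$ and is zero elsewhere. The largest absolute entry of $X$ is $\|X\|_{\max}$. We write $e_j$, $\mathbf 1$ and $J$ for a coordinate vector, the all-one vector and the all-one matrix. The letters $c,C$ denote positive absolute constants.

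## II. Problem Formulation

### A. Network and Diffusion Model

Consider a graph on $n\ge2$ vertices with a known diffusion matrix $H\in\mathbb R^{n\times n}$. The signal is

$$x=H\alpha,\qquad \|\alpha\|_0\le k,$$

where $1\le k\le n$ is known and the support $\mathcal K$ of $\alpha$ is not. Let $h_i^T$ be the $i$-th row of $H$. Put $\phi_i=\|h_i\|_\infty$ and $a_i=h_i/\phi_i$, with $a_i=0$ for a zero row.

### B. Sampling and Recovery

The vertices $\mathcal M=(\omega_1,\dots,\omega_m)$ are drawn independently from a distribution $p$. We observe $y=H_{\mathcal M}\alpha$, where $H_{\mathcal M}$ has rows $h_{\omega_t}^T$. A sample at $\omega$ thus reveals $\langle a_\omega,\alpha\rangle$. The prediction seminorm is defined by

$$\|v\|_\Sigma^2=\sum_i p_i\langle a_i,v\rangle^2 .$$

The decoder studied in [1] is basis pursuit:

$$(P_1)\qquad \min_\beta\|\beta\|_1\quad\text{subject to}\quad H_{\mathcal M}\beta=y .$$

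## III. Main Result

We first recall the setting of [1] for uniform sampling.

**Assumption 1.** The matrix $H$ is invertible.

Set $\Gamma=n(H^TH)^{-1}$, so that $H\Gamma=nH^{-T}$. Let $\tilde h_i^T$ be the $i$-th row of $H\Gamma$, and put $\tilde\phi_i=\|\tilde h_i\|_\infty$.

**Definition 1 (Incoherence).** Let

$$\mu=\max\{\|H\|_{\max},\|H\Gamma\|_{\max}\},\qquad \mu_*^2=\max_i\phi_i\tilde\phi_i .$$

Since $\langle h_i,\tilde h_i\rangle=n$, we have $1\le\mu_*\le\mu$.

**Definition 2 (Sparse Condition Number [1], [4]).** Let $\operatorname{cond}(k,X)$ be the ratio of the largest to the smallest value of $\|Xv\|_2$ over $k$-sparse unit vectors. Then $\kappa(\Gamma)=\max\{\operatorname{cond}(k,\Gamma),\operatorname{cond}(k,\Gamma^{-1})\}$.

Our main result does not involve this second quantity.

**Theorem 1.** *Let Assumption 1 hold, let the sampling be uniform, and let $\varepsilon>0$. There is a deterministic polynomial-time decoder which, for each fixed $k$-sparse $\alpha$, returns $\alpha$ with probability at least $1-e^{-\varepsilon}$, provided that*

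$$m\ge C\mu_*^2\,k\,(\log n+\varepsilon).\tag{2}$$

*In particular, $m\ge C\mu^2k(\log n+\varepsilon)$ suffices.*

Time is counted in operations on real numbers, including powers. Neither the time nor the sample size depends on the magnitudes of the entries of $\alpha$.

Theorem 1 follows from a statement that allows any sampling distribution and does not need Assumption 1.

**Definition 3 (Approximate Dual).** Vectors $g_1,\dots,g_n\in\mathbb R^n$ form a $(\nu,\rho)$-dual of order $k$ if $\|g_i\|_\infty\le\nu$ for all $i$, and the matrix $\Delta=I-\sum_ip_ig_ia_i^T$ satisfies

$$\|(\Delta v)_U\|_2\le\rho\|v\|_\Sigma+\frac{\|v\|_1}{1000\sqrt k}\qquad\text{for all }v\in\mathbb R^n,\ |U|\le k.\tag{3}$$

**Theorem 2.** *Suppose that a $(\nu,\rho)$-dual of order $k$ is given, and put $\chi=\max\{1,\nu+\rho^2\}$. Then the conclusion of Theorem 1 holds for sampling from $p$, provided that*

$$m\ge C\chi\,k\,\big(\log(n\chi)+\varepsilon\big).$$

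Both theorems are proved in Section VI.

**Remark 1.** Compared with (1), the bound (2) drops $\kappa(\Gamma)$ and $\log\mu$, and $\varepsilon$ is added to $\log n$ instead of multiplying it. It also removes the condition numbers of [4] and, for invertible transforms, of [5]. With $g_i=0$, condition (3) is a restricted eigenvalue condition of the kind used in [6], [7]. Theorem 1 is the opposite case $\Delta=0$.

The next result shows that the rate is optimal.

**Theorem 3.** *Let $k,N$ be powers of two, let $L$ be a positive integer with $Lk\ge2$, and put $n=LkN$. There is a symmetric $H$ with $\mu^2=L$ and $\Gamma=I$ for which the following holds. If $\varepsilon\ge2$ and some decoder recovers each $k$-sparse input from $m$ uniform samples with probability at least $1-e^{-\varepsilon}$, then*

$$m\ge c\mu^2k\big(\log(n/\mu^2)+\varepsilon\big).$$

No sharper analysis of $(P_1)$ could give Theorem 1.

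**Theorem 4.** *In each case below there are a symmetric invertible $H$ and a $k$-sparse $\alpha$ with the stated properties.*

*(a) Let $k\ge2$ be a power of two. Then $n=2k^5$, $\mu^2=2\sqrt k$ and $\kappa(\Gamma)\le16$. With $m\le k^2/2$ uniform samples, $\alpha$ fails to minimize $(P_1)$ with probability at least $5/8$.*

*(b) Let $k$ be a power of four and $L$ a power of two. Then $n=2L^2k^2$ and $\mu^2\le8L$. For every sampling set with $m<L^2k^2/4$, $\alpha$ fails to minimize $(P_1)$.*

Theorems 3 and 4 are proved in Section VII.

**Remark 2.** In case (b), basis pursuit needs $n/8$ samples, while Theorem 1 needs $O(\sqrt n\log n)$. In case (a), the right side of (1) is $O(k^{3/2}\log k)$ for fixed $\varepsilon$. Hence [1, Theorem 1], read as recovery of $\alpha$ with an absolute constant, is false as stated. Its proof bounds the norms of submatrices of both $\Gamma$ and $\Gamma^{-1}$ by $\kappa(\Gamma)$. That step needs a normalization of the scale of $H$, which is imposed in [4] but omitted in [1]. Theorem 1 needs no normalization.

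## IV. Binary Diffusion Model

Let $H=I+\delta A$, where $A$ is an unweighted adjacency matrix and $0<\delta\le1$. The sampling is uniform, and $a_i=h_i$.

### A. Erdős–Rényi Random Network

**Corollary 1.** *Let the connection probability be $b\in(0,1)$, put $s=b(1-b)$, and suppose that $k\le c\min\{\sqrt{ns/\log n},\,\delta ns\}$. With probability at least $1-1/n$, the graph is such that the conclusion of Theorem 1 holds whenever*

$$m\ge \frac{Ck(\log n+\varepsilon)}{\delta\,b(1-b)} .$$

*Proof:* Take $g_i=(Ae_i-b\mathbf 1)/(\delta s)$. Then

$$\|\Delta\|_{\max}\le\frac{\|(A-bJ)A-nsI\|_{\max}+1/\delta}{ns}.$$

For $j\ne l$, the $(j,l)$ entry of $(A-bJ)A-nsI$ is $\sum_{i\ne j,l}(A_{ji}-b)A_{il}-bA_{jl}$. Its $(j,j)$ entry is $(1-b)\sum_{i\ne j}(A_{ji}-b)-s$. Each sum has independent centered terms, bounded by $1$ and with variance at most $s$.

By Bernstein's inequality, all entries are $O(\sqrt{ns\log n}+\log n)$ with probability at least $1-1/n$. For small $c$ this gives $\|\Delta\|_{\max}\le1/(1000k)$, which implies (3) with $\rho=0$. Apply Theorem 2 with $\chi=1/(\delta s)\le n$. ∎

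In this range of $k$, the factor $k^{3/2}/\delta^2$ of [1, Theorem 2] becomes $k/\delta$.

### B. Product Network

Let $A_0$ be the adjacency matrix of the Petersen graph, and let $H=(I+A_0)^{\otimes t}$. This is the model with $\delta=1$ on the $t$-fold strong product, and $n=10^t$. The identity $A_0^2+A_0=2I+J$ gives $(I+A_0)^{-1}=A_0/2-J/8$. Therefore $\mu_*^2=(15/4)^t\in[n^{0.574},n^{0.575}]$.

Take $t$ divisible by five, $s=2t/5$ and $k=10^s=n^{0.4}$. Theorem 1 requires $O(n^{0.975}\log n)$ samples.

For comparison, consider the $k$-sparse vectors $v^{\otimes s}\otimes e_1^{\otimes(t-s)}$, where $v$ is a unit eigenvector of $A_0$ with eigenvalue $3$ or $-2$. They show that $\operatorname{cond}(k,H)\ge4^s>n^{0.24}$ and $\kappa(\Gamma)\ge16^s$. They also show that the smallest $k$-sparse eigenvalue $\lambda$ of $H^TH/n$ is at most $4^{t-s}/n$, so $k/\lambda>n$. Thus the bounds of [1] and [4]–[7] all exceed $n$ on these networks.

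## V. Sampling Design with Variable Density

Under Assumption 1 we have $\sum_i\tilde h_ih_i^T=nI$. For any positive distribution $p$, the vectors

$$g_i=\frac{\phi_i}{np_i}\tilde h_i\tag{4}$$

therefore give $\Delta=0$ and $\nu=\max_i\phi_i\tilde\phi_i/(np_i)$. This maximum is smallest when $p_i\propto\phi_i\tilde\phi_i$, and Theorem 2 gives the following.

**Corollary 2.** *Let Assumption 1 hold, let $p_i\propto\phi_i\tilde\phi_i$, and put $\bar\nu=\frac1n\sum_i\phi_i\tilde\phi_i$. The conclusion of Theorem 1 holds whenever $m\ge C\bar\nu k(\log(n\bar\nu)+\varepsilon)$.*

This distribution was proposed in [5, Theorem III.1]. Corollary 2 removes the condition number from the guarantee given there.

## VI. Proof of Theorems 1 and 2

The decoder alternates two steps, each using $N$ samples. Roughly, a prediction step turns an $\ell_1$ error $r$ into a $\Sigma$-error $r\sqrt{\log n/N}$. A dual correction turns a $\Sigma$-error $r'$ into an entrywise error $\nu r'\sqrt{\log n/N}$. After thresholding, the error has contracted by about $\nu k\log n/N$, and no eigenvalue has been used. The rest of the proof obtains exact recovery without paying for the number of iterations.

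Several ingredients are known. The prediction step adapts the $p$-norm LMS algorithm [10]. The correction is the debiasing step of [11], and is close to the dual proxy of [8]. We combine it with a median of means [12]. Retrying failed batches comes from the golfing scheme [13]. Reusing samples by limiting the possible iterates appears in [14].

Throughout this section, set

$$\ell=\lceil\log_2(8n\chi e^\varepsilon)\rceil,\quad D=2^\ell,\quad Q=32\ell,\quad N_0=\lceil10^7\chi k\rceil,\quad m_0=\lceil6\chi k\ell\rceil .$$

A *block* consists of $3N_0$ samples. The decoder uses $m_0$ initial samples, $Q$ working blocks and $Q$ test blocks, which is $O(\chi k\ell)$ samples in total. Ties are broken by a fixed rule.

In Subsections A–C, $q$ and $d$ are integers with $1\le q\le d$ and $d\ge\ell$, and $N=qN_0$.

### A. Prediction

Fix a $k$-sparse vector $\beta$ with support $T$. Define the dual pair of norms

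$$\|u\|_\diamond^2=kq\|u_T\|_2^2+d\|u_{T^c}\|_{2d/(2d-1)}^2,\qquad \|\theta\|_*^2=\frac{\|\theta_T\|_2^2}{kq}+\frac{\|\theta_{T^c}\|_{2d}^2}{d},$$

and let $\Psi=\frac12\|\cdot\|_*^2$. Starting from $\theta_1=0$, use $N$ samples to compute

$$w_t=\beta+\nabla\Psi(\theta_t),\qquad r_t=\langle a_{\omega_t},\alpha-w_t\rangle,\qquad\theta_{t+1}=\theta_t+\tfrac15r_ta_{\omega_t}.$$

The output is $w=\frac1N\sum_{t=1}^Nw_t$.

**Lemma 1 (Prediction Error).** *Let $u=\alpha-\beta$. Then $\|\alpha-w\|_1^2\le27\|u\|_\diamond^2/q$. Except with probability $e^{-3q}$, we also have $\|\alpha-w\|_\Sigma^2\le172\|u\|_\diamond^2/N$.*

*Proof:* If $u=0$, then $w=\alpha$, so assume $u\ne0$.

For $\|a\|_\infty\le1$ we have $\|a_T\|_2^2\le k$ and $\|a\|_{2d}^2\le n^{1/d}\le2$. Hence $\|a\|_*^2\le3/q$, and by duality $\|v\|_1^2\le3\|v\|_\diamond^2/q$ for all $v$.

For $r\ge2$, the function $\psi=\frac12\|\cdot\|_r^2$ satisfies the standard smoothness inequality

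$$\psi(\theta+\xi)\le\psi(\theta)+\langle\nabla\psi(\theta),\xi\rangle+\tfrac{r-1}2\|\xi\|_r^2 .$$

Since $1/q+2(2d-1)/d\le5$, it follows that

$$\Psi(\theta+sa)\le\Psi(\theta)+s\langle\nabla\Psi(\theta),a\rangle+\tfrac52s^2 .$$

Thus $F(\theta)=\Psi(\theta)-\langle u,\theta\rangle$ satisfies $F(\theta_{t+1})\le F(\theta_t)-r_t^2/10$. As $F(0)=0$ and $F\ge-\frac12\|u\|_\diamond^2$, we obtain

$$\sum_tr_t^2\le5\|u\|_\diamond^2 .$$

Moreover, $F(\theta_t)\le0$ implies $\|\nabla\Psi(\theta_t)\|_\diamond=\|\theta_t\|_*\le2\|u\|_\diamond$. Hence $\|\alpha-w_t\|_\diamond\le3\|u\|_\diamond$, and

$$r_t^2\le\|\alpha-w_t\|_1^2\le b_0:=27\|u\|_\diamond^2/q .$$

The first claim follows by convexity.

Given the past, $r_t^2$ has mean $\|\alpha-w_t\|_\Sigma^2$. Since $e^{-s}\le1-s/2$ on $[0,1]$, successive conditioning gives

$$\mathbb E\exp\Big(\frac1{b_0}\sum_t\big(\tfrac12\|\alpha-w_t\|_\Sigma^2-r_t^2\big)\Big)\le1 .$$

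By Markov's inequality, except with probability $e^{-3q}$,

$$\sum_t\|\alpha-w_t\|_\Sigma^2\le2\sum_tr_t^2+6qb_0\le172\|u\|_\diamond^2 .$$

Convexity gives the second claim. ∎

### B. Dual Correction

For a fixed $w$ and an integer $s\ge1$, define $\operatorname{Med}_s(w)$ from $N$ samples as follows. If $N<8s$, return $w$. Otherwise form $8s$ disjoint groups of $\lfloor N/(8s)\rfloor$ samples, and average $w+g_\omega\langle a_\omega,\alpha-w\rangle$ over each group. In each coordinate, return the $4s$-th smallest average.

**Lemma 2 (Correction Error).** *Put $v=\alpha-w$, $\bar z=\alpha-\Delta v$ and $\sigma=\nu\|v\|_\Sigma/\sqrt N$. For each fixed set $U$, except with probability $16^{-s}$, the vector $z=\operatorname{Med}_s(w)$ satisfies*

$$\|(z-\bar z)_U\|_2\le64\sigma\sqrt{s|U|}.$$

*Proof:* The vector $g_\omega\langle a_\omega,v\rangle$ has mean $\bar z-w$, and each of its coordinates has second moment at most $N\sigma^2$. In particular $\|w-\bar z\|_\infty\le\sigma\sqrt N$, which settles the case $N<8s$.

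Otherwise each group has at least $N/(16s)$ samples. The deviation $\xi$ of its average from $\bar z$ satisfies $\mathbb E\|\xi_U\|_2^2\le16s\sigma^2|U|$. Call the group bad if $\|\xi_U\|_2^2>1024s\sigma^2|U|$. This has probability at most $1/64$. So the probability that at least $2s$ groups are bad is at most $2^{8s}64^{-2s}=16^{-s}$.

Suppose that fewer groups are bad. For each $j$, at least $4s$ groups have $|\xi_j|\ge|z_j-\bar z_j|$, and at least $2s$ of them are good. Summing over $j\in U$ and over the good groups gives

$$2s\|(z-\bar z)_U\|_2^2\le8s\cdot1024s\sigma^2|U| .\qquad∎$$

### C. Contraction

The procedure $\operatorname{Round}_{q,d}(\beta)$ splits $q$ blocks into three sets of $N$ samples and uses one set for each step:

1. Compute $w$ from $\beta$ as in Subsection A.
2. Compute $z=\operatorname{Med}_d(w)$, and let $T'$ index its $k$ entries of largest magnitude.
3. Compute $z'=\operatorname{Med}_q(w)$, and return $z'_{T'}$.

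If $\beta=\alpha$, the output is $\alpha$. Define

$$f(\tau)=\frac1\tau\sum_{j:\,|\alpha_j|\le\tau}|\alpha_j| .$$

Call $(q,d)$ *admissible for* $R>0$ if $\tau=R\sqrt{d/(kq)}$ satisfies $f(\tau)\le kq/d$. Equivalently,

$$\sum_{j:\,|\alpha_j|\le\tau}|\alpha_j|\le R^2/\tau.\tag{5}$$

Since $f\le k$, the pair $(d,d)$ is always admissible.

**Lemma 3 (Contraction).** *Let $\beta$ be a fixed $k$-sparse vector with $\|\alpha-\beta\|_2\le R$, and let $(q,d)$ be admissible for $R$. Except with probability $4^{-q}$,*

$$\|\operatorname{Round}_{q,d}(\beta)-\alpha\|_2\le R/4 .$$

*Proof:* Let $u=\alpha-\beta$, so that $u_{T^c}=\alpha_{T^c}$. By (5), the entries of magnitude at most $\tau$ contribute at most $R^2/\tau$ to $\|u_{T^c}\|_1$. The others contribute at most $\|u\|_2^2/\tau\le R^2/\tau$. Therefore $\|u\|_\diamond^2\le5kqR^2$.

By Lemma 1, except with probability $e^{-3q}$, the vector $v=\alpha-w$ satisfies

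$$\|v\|_1\le12\sqrt k\,R,\qquad\|v\|_\Sigma\le30R\sqrt{k/N_0}.$$

Put $\zeta=\Delta v$ and $\eta=1/1600$. By (3) and the choice of $N_0$,

$$\|\zeta_U\|_2\le R/40\quad(|U|\le k),\qquad64\sigma\le\eta R/\sqrt{kq}.$$

Condition on $w$ and apply Lemma 2 to each coordinate of $z$. Then condition also on $z$, and apply it to $z'$ with $U=T'$. This gives

$$\|z-\alpha+\zeta\|_\infty\le\eta\tau,\qquad\|(z'-\alpha+\zeta)_{T'}\|_2\le\eta R .$$

The total failure probability is at most

$$e^{-3q}+n16^{-d}+16^{-q}\le e^{-3q}+8^{-q}+16^{-q}\le4^{-q}.$$

It remains to bound the entries missed by $T'$. Choose an injection $\pi:\mathcal K\setminus T'\to T'\setminus\mathcal K$. For $j\in\mathcal K\setminus T'$ we have $|z_j|\le|z_{\pi(j)}|$, and so

$$|\alpha_j|\le2\eta\tau+|\zeta_j|+|\zeta_{\pi(j)}| .$$

By (5), the missed entries with $|\alpha_j|\le4\eta\tau$ have squared norm at most $4\eta R^2=(R/20)^2$. The other missed entries satisfy $|\alpha_j|\le2|\zeta_j|+2|\zeta_{\pi(j)}|$, so their norm is at most $R/10$. Altogether,

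$$\|z'_{T'}-\alpha\|_2\le\eta R+R/40+R/20+R/10<R/4 .\qquad∎$$

### D. Total Cost over All Scales

One scale may require $\ell$ blocks. However, the cost beyond one block per scale is $O(\ell)$ over all scales together.

**Lemma 4 (Total Cost).** *Let $R_0>0$ and $R_i=2^{-i}R_0$. Let $q_i\in\{1,\dots,\ell\}$ be the least $q$ such that $(q,\ell)$ is admissible for $R_i$. Then $\sum_{i\ge0}(q_i-1)\le22\ell$.*

*Proof:* Summing a geometric series for each entry of $\alpha$ gives $\sum_{s\in\mathbb Z}f(2^s)\le2k$.

For each $i$ with $q_i\ge2$, put $t_i=k(q_i-1)/\ell$ and $\tau_i=R_i/\sqrt{t_i}$. The minimality of $q_i$ gives $t_i<f(\tau_i)$.

Group these indices by the integer $s$ with $2^{s-1}<\tau_i\le2^s$. Let $i_0$ be the least index of a group. Since $t_i=R_i^2/\tau_i^2$, every index of that group satisfies $t_i\le4\cdot4^{-(i-i_0)}t_{i_0}$. The sum of $t_i$ over the group is therefore at most

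$$\tfrac{16}3t_{i_0}\le\tfrac{16}3f(\tau_{i_0})\le\tfrac{32}3f(2^s).$$

Summing over $s$ gives $\sum_it_i\le64k/3\le22k$. ∎

### E. Refinement

The decoder does not know the numbers $q_i$, so it tries every length and compares the results. Define the score

$$S(\beta)=\|\operatorname{Round}_{Q,Q}(\beta)-\beta\|_2,$$

always computed on the test blocks.

The procedure $\operatorname{Refine}(\beta)$ starts from $\beta_0=\beta$. At time $t=1,\dots,Q$, its *candidates* are:

- the vector $\beta_{t-1}$;
- for each $1\le q\le\min\{t,\ell\}$, the vector $\operatorname{Round}_{q,\ell}(\beta_{t-q})$, computed on working blocks $t-q+1,\dots,t$.

It takes $\beta_t$ to be a candidate of least score, and finally returns $\beta_Q$.

**Lemma 5 (Refinement).** *For each fixed $k$-sparse $\beta$, except with probability $2D^{-2}$,*

$$\|\operatorname{Refine}(\beta)-\alpha\|_2\le2D^{-4}\|\beta-\alpha\|_2 .$$

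*Proof:* We may assume $\beta\ne\alpha$.

*Accuracy of the scores.* Let $\mathcal B_t$ contain all vectors that could be candidates up to time $t$ under arbitrary earlier selections, with $\mathcal B_0=\{\beta\}$. These sets do not depend on the test blocks. We have $|\mathcal B_t|\le|\mathcal B_{t-1}|+\sum_{q=1}^t|\mathcal B_{t-q}|$, so $|\mathcal B_t|\le3^t$ by induction.

Apply Lemma 3 with $q=d=Q$ to each member of $\mathcal B_Q$. Except with probability $(3/4)^Q\le D^{-2}$,

$$\tfrac34\|\beta'-\alpha\|_2\le S(\beta')\le\tfrac54\|\beta'-\alpha\|_2\qquad\text{for all }\beta'\in\mathcal B_Q.\tag{6}$$

The scores $S(\beta_t)$ are nonincreasing. So under (6), every candidate $\beta'$ at time $t'$ satisfies

$$\|\beta_t-\alpha\|_2\le\tfrac53\|\beta'-\alpha\|_2\qquad(t'\le t\le Q).\tag{7}$$

This includes $\beta'=\beta$ at time zero.

*A sequence of trials.* For the analysis only, continue the procedure on infinitely many working blocks. Take $R_0=2\|\beta-\alpha\|_2$ in Lemma 4, and start at level $i=0$ and time $t=0$.

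A trial at $(i,t)$ examines the candidate $\beta'=\operatorname{Round}_{q_i,\ell}(\beta_t)$ of time $t+q_i$. The trial *fails* if both $\|\beta_t-\alpha\|_2\le R_i$ and $\|\beta'-\alpha\|_2>R_i/4$. After the trial, $t$ increases by $q_i$. The level increases by one unless the trial failed.

Given the test blocks and the first $t$ working blocks, $\beta_t$ is fixed and the trial uses fresh samples. By Lemma 3, it fails with conditional probability at most $4^{-q_i}$. Let $F_i$ count the failures at level $i$. Given the history on reaching that level, $2^{q_iF_i}$ has mean at most $\sum_{j\ge0}2^{-q_ij}\le2$.

Level $4\ell$ is reached at time $Z=\sum_{i<4\ell}q_i(1+F_i)$. Lemma 4 gives $\sum_{i<4\ell}q_i\le26\ell$. Hence $\mathbb E2^Z\le2^{30\ell}$, and $\mathbb P(Z>Q)\le D^{-2}$.

*Conclusion.* Suppose that (6) holds and $Z\le Q$. We claim that $\|\beta_t-\alpha\|_2\le R_i$ from the time level $i$ is reached until time $Q$. For $i=0$ this follows from (7). If the claim holds at level $i$, the last trial at that level produces a candidate within $R_i/4$ of $\alpha$. Then (7) bounds all later errors by $5R_i/12\le R_{i+1}$. Taking $i=4\ell$ proves the lemma. ∎

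### F. Injectivity on the Support

Let $B$ be the $m_0\times n$ matrix whose rows are the vectors $a_\omega^T$ of the initial samples.

**Lemma 6 (Injectivity).** *Except with probability $1/D$, every $v$ supported on $\mathcal K$ satisfies $\|Bv\|_2\ge\|v\|_2/D$.*

*Proof:* Assume $\mathcal K\neq\emptyset$. Let $P_t$ be the inverse of the $\mathcal K\times\mathcal K$ submatrix of $D^{-2}I+\sum_{s\le t}a_{\omega_s}a_{\omega_s}^T$, padded with zeros.

Fix $P=P_t$, with trace $\Phi$ and spectral decomposition $\sum_j\lambda_ju_ju_j^T$, where the unit vectors $u_j$ are supported on $\mathcal K$. Let $(a,g)$ come from a fresh sample. By (3) and the Cauchy–Schwarz inequality,

$$\operatorname{tr}(\Delta P)\le\sum_j\lambda_j\big(\rho\|u_j\|_\Sigma+10^{-3}\big)\le\rho\sqrt{\Phi\,\mathbb E\langle a,Pa\rangle}+10^{-3}\Phi\le\frac\Phi2+\rho^2\,\mathbb E\langle a,Pa\rangle .$$

Since $Pa$ is supported on $\mathcal K$, we have $\langle g,Pa\rangle\le\nu\sqrt k\|Pa\|_2$ and $\langle a,Pa\rangle\le\sqrt k\|Pa\|_2$. The identity $\Phi=\mathbb E\langle g,Pa\rangle+\operatorname{tr}(\Delta P)$ now gives

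$$\Phi\le2\chi\sqrt k\,\mathbb E\|Pa\|_2 .$$

By the Sherman–Morrison formula, the new sample decreases the trace by

$$\frac{\|Pa\|_2^2}{1+\langle a,Pa\rangle}\ge\frac{\|Pa\|_2^2}{1+\sqrt k\|Pa\|_2}\ge\frac{\|Pa\|_2}{\sqrt k}-\frac1k .$$

Therefore $\mathbb E\operatorname{tr}P_{t+1}\le\big(1-\frac1{2\chi k}\big)\mathbb E\operatorname{tr}P_t+\frac1k$. Iterating gives

$$\mathbb E\operatorname{tr}P_{m_0}\le2\chi+kD^2e^{-3\ell}\le3\chi .$$

By Markov's inequality, $\operatorname{tr}P_{m_0}\le D^2/2$ except with probability $6\chi/D^2\le1/D$. In that case $D^{-2}\|v\|_2^2+\|Bv\|_2^2\ge2D^{-2}\|v\|_2^2$ for all $v$ supported on $\mathcal K$. ∎

### G. Exact Recovery

The decoder starts with $U=\emptyset$ and repeats the following steps. It reports failure if $|U|$ exceeds $k$.

1. Compute the minimum-norm least-squares solution $\beta^U$ of $B\beta=B\alpha$ among vectors supported on $U$. If the residual is zero, return $\beta^U$.
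2. Compute $\hat\beta=\operatorname{Refine}(\beta^U)$, using the same working and test blocks in every pass.
3. List the numbers $|\hat\beta_j|$, $j\notin U$, in decreasing order, and append a zero. Find the largest gap between consecutive terms, and add to $U$ all indices before that gap.

*Proof of Theorem 2:* Call a set *leading* if it equals $\{j:|\alpha_j|>t\}$ for some $t\ge0$. These sets are deterministic, they include $\emptyset$, and at most $k$ of them differ from $\mathcal K$.

For each leading set $U$, the vector $\beta^U$ depends only on the initial samples. Hence Lemma 6 holds, and Lemma 5 holds for all $\beta^U$ with leading $U\ne\mathcal K$, except with probability

$$1/D+2k/D^2\le e^{-\varepsilon}.$$

We work on this event.

Let $U\ne\mathcal K$ be leading, and put $M=\|\alpha_{U^c}\|_\infty>0$. By Lemma 6, the residual in Step 1 is nonzero. The vector $B(\beta^U-\alpha_U)$ is an orthogonal projection of $B\alpha_{U^c}$, which has norm at most $\sqrt{m_0}\,kM$. Since $m_0\le D^2$, Lemma 6 gives

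$$\|\beta^U-\alpha\|_2\le D\sqrt{m_0}\,kM+\sqrt k\,M\le2kD^2M .$$

Lemma 5 and $D\ge8k$ then give

$$\|\hat\beta-\alpha\|_\infty\le4kD^{-2}M<M/(4k).\tag{8}$$

Consider the decreasing list of $|\alpha_j|$, $j\notin U$, with a zero appended. It starts at $M$ and has at most $k$ nonzero terms, so it has a gap of at least $M/k$. By (8), the list in Step 3 has a gap larger than $M/(2k)$. By (8) again, each index before the chosen gap lies in $\mathcal K$ and has larger true magnitude than each index after it.

Thus Step 3 produces a strictly larger leading set. After at most $k$ passes we have $U=\mathcal K$, and Step 1 returns $\alpha$.

Each pass uses $O(\ell^2)$ rounds of $O(mn)$ operations and one least-squares problem. The total is $O(k\ell^2mn+k^3m)$ operations. ∎

*Proof of Theorem 1:* For uniform sampling, (4) is a $(\mu_*^2,0)$-dual. If $\mu_*^2\le n$, Theorem 2 gives (2). If $\mu_*^2>n$, then (2) implies $m\ge n(\log n+\varepsilon)$. Every vertex is then sampled, except with probability $ne^{-m/n}\le e^{-\varepsilon}$, and the decoder returns $H^{-1}x$. ∎

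## VII. Proof of Theorems 3 and 4

Let $W_r$ be the Sylvester–Hadamard matrix of order $r$. It is symmetric, has entries $\pm1$, and satisfies $W_r^2=rI$ and $W_re_1=\mathbf 1$.

### A. Arbitrary Decoders

*Proof of Theorem 3:* We use a version of the Dirac comb argument of [3], [15]. Take $H=\sqrt L\,I_L\otimes W_k\otimes W_N$. Then $\Gamma=I$ and $\mu^2=L$. The first two tensor indices divide the vertices into $Lk$ cells of size $N$. For $s\in\mathbb R^k$, the $k$-sparse input $e_1\otimes W_ks\otimes e_j$ produces the signal

$$k\sqrt L\;e_1\otimes s\otimes W_Ne_j .$$

First take $j=1$ and $s$ uniform in $\{\pm1\}^k$. If one of the $k$ relevant cells has no sample, any decoder errs with conditional probability at least $1/2$. Let $X$ count these empty cells. Then

$$\lambda:=\mathbb EX=k\big(1-\tfrac1{Lk}\big)^m\ge ke^{-2m/(Lk)} .$$

Emptiness of two cells is negatively correlated, so $\mathbb EX^2\le\lambda+\lambda^2$. It follows that

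$$\frac{\lambda}{1+\lambda}\le\mathbb P(X>0)\le2e^{-\varepsilon}\le\frac12 .$$

Hence $\lambda\le4e^{-\varepsilon}$, and

$$m\ge\tfrac12Lk(\log k+\varepsilon-\log4).\tag{9}$$

Next suppose $N\ge4$, and take $s=e_1$ and $j$ uniform. If $Z$ samples fall in the one relevant cell, the observations take at most $2^Z$ values. The conditional success probability is then at most $2^Z/N$. If $m\le\frac14Lk(\log_2N-1)$, Markov's inequality bounds the success probability by $\frac14+\frac12<1-e^{-2}$. Therefore $m>\frac14Lk(\log_2N-1)$.

Combining this with (9) and $kN=n/\mu^2$ proves the theorem. For $N\le2$, (9) alone suffices. ∎

### B. Basis Pursuit

Multiplying $H$ by a positive scalar divides $H\Gamma$ by that scalar. It changes neither $(P_1)$ nor $\kappa(\Gamma)$. We may therefore rescale each example so that $\mu^2=\|H\|_{\max}\|H\Gamma\|_{\max}$.

*Proof of Theorem 4(a):* Let $N=k^4$ and $H=H_0\otimes W_N$, where

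$$H_0=\begin{pmatrix}\sqrt k\,e_1e_1^T&W_k\\W_k&0\end{pmatrix},\qquad H_0^{-1}=\frac1k\begin{pmatrix}0&W_k\\W_k&-J/\sqrt k\end{pmatrix}.$$

Then $\|H\|_{\max}=\sqrt k$ and $\|H\Gamma\|_{\max}=2$. Also $\|H_0\|_2\le2\sqrt k$ and $\|H_0^{-1}\|_2\le2/\sqrt k$, so $\kappa(\Gamma)\le16$.

Take $\alpha=(0,\mathbf 1)\otimes e_1$, for which $H\alpha=(ke_1,0)\otimes\mathbf 1$. Index the vertices by pairs $(r,s)$ with $r\le2k$ and $s\le N$. Let $\mathcal P$ be the set of $s$ such that $(1,s)$ is sampled.

The sampled second indices are distinct, except with probability $m^2/(2N)\le1/8$. Since $\mathbb E|\mathcal P|\le m/(2k)\le k/4$, we have $|\mathcal P|<k$ except with probability $1/4$. On both events, put

$$\alpha'=(e_1,0)\otimes\sqrt k\,W_N^{-1}\mathbf 1_{\mathcal P}.$$

Then $H\alpha'=(ke_1,\sqrt k\,\mathbf 1)\otimes\mathbf 1_{\mathcal P}$ agrees with $H\alpha$ at every sampled vertex. However,

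$$\|\alpha'\|_1\le\sqrt N\|\alpha'\|_2=\sqrt{k|\mathcal P|}<k=\|\alpha\|_1 .\qquad∎$$

*Proof of Theorem 4(b):* Put $r=L^2k^2$, and let $V$ be the tensor power of $J_4-2I_4$ of order $r$. It is symmetric, has entries $\pm1$, and satisfies $V^2=rI$. If $u$ is the indicator of the first $k$ coordinates, then $Vu$ has entries $\pm\sqrt k$.

Define the $k\times k$ matrices

$$M_0=\frac1L\Big(I-(1-k^{-1/2})\frac Jk\Big),\qquad M_0^{-1}=L\Big(I+(\sqrt k-1)\frac Jk\Big),$$

and set

$$G=V\operatorname{diag}(M_0,I),\qquad H=\begin{pmatrix}0&G\\G^T&0\end{pmatrix}.$$

The formula for $Vu$ gives $\|G\|_{\max}\le2$ and $\|G^{-1}\|_{\max}\le2L/r$. Hence $\|H\|_{\max}\|H\Gamma\|_{\max}\le8L$.

Take $\alpha=(0,u)$. Then $H\alpha=(Gu,0)$, and $Gu$ has entries $\pm1/L$. Let $\xi$ agree with $Gu$ at the sampled vertices of the first half and vanish elsewhere. The vector $\alpha'=(0,G^{-1}\xi)$ is feasible for $(P_1)$.

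Each of the first $k$ entries of $G^{-1}\xi$ has magnitude at most $2m/r<1/2$. Its other entries agree with those of $V\xi/r$, and

$$\|V\xi/r\|_1\le\|\xi\|_2\le\sqrt m/L<k/2 .$$

Therefore $\|\alpha'\|_1<k=\|\alpha\|_1$. ∎

## VIII. Conclusion

For every invertible diffusion, $O(\mu^2k\log n)$ random vertices determine a fixed $k$-sparse input with high probability, and the input can be computed in polynomial time. The rate is optimal for $\mu^2\le n^{0.99}$. The dependence on conditioning in earlier bounds is thus a property of the decoder. We have not optimized the large constants or tested the decoder numerically. Guarantees for noisy measurements, and for all sparse inputs at once, are left for future work.
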